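# Random Actions Suffice: Concentrability and Sample Complexity of Neural Policy Mirror Descent without Directed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep policy gradient methods usually explore by randomizing their actions. Their analyses instead assume that the sampled states cover those of the optimal policy, and Xu et al. (2024) ask whether this assumption can be avoided in continuous state spaces. We prove that random actions provide the coverage. Consider any Lipschitz Markov decision process on a compact manifold, any initial distribution, and any behavior policy whose action probabilities are bounded below. Then the visitation distribution of every policy has a density with respect to that of the behavior policy, and every moment of this density is bounded by a polynomial in the effective horizon. More generally, a family of transition laws guarantees this property if and only if it is uniformly integrable.

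As a result, neural policy mirror descent with action noise converges at the rate of whichever regression method it calls. On a $d$-dimensional manifold with any smoothness $\alpha>0$, it attains the optimal sample complexity $\tilde O(\epsilon^{-d/\alpha-2})$ with no coverage assumption and no exploration bonus. We determine the order of the degree of the polynomial in the horizon. We also show that one return-then-explore phase, run at a resolution independent of $\epsilon$, reduces this degree to a function of the dimension and smoothness alone.

## 1 Introduction

Policy gradient methods such as PPO (Schulman et al., 2017) solve control problems whose states are images with many thousands of pixels. Xu et al. (2024) explain this through the intrinsic dimension of the state space. When the states lie on a $d$-dimensional manifold and the environment is Lipschitz with exponent $\alpha\le1$, they show that neural policy mirror descent (NPMD) finds an $\epsilon$-optimal policy with $\tilde O(\epsilon^{-d/\alpha-2})$ samples. Their theorem also assumes that the algorithm sees the right states. The initial distribution must dominate the optimal visitation distribution, and a concentrability coefficient must stay bounded along the iterations. They leave the removal of these assumptions open.

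The established way to remove such assumptions is to add optimism or a policy cover. This does not explain the methods in use, which explore by randomizing their actions. The general guarantee for that kind of exploration is poor. With $A$ actions and effective horizon $H$, reproducing a trajectory of length $H\log(1/\epsilon)$ by chance costs a factor $\epsilon^{-H\log A}$, and combination locks show that this cost can be real. It is exponential in the horizon, and it overwhelms the exponent $d/\alpha+2$.

We show that this cannot happen in the environments of Xu et al. Write $\nu^\pi_\rho$ for the visitation distribution of a policy $\pi$, and let $b$ be a policy whose action probabilities are bounded below. For each $\theta<1$ we prove
$$
\nu_\rho^\pi(E)\le \mathrm{poly}(H)\cdot \nu_\rho^b(E)^{\theta}\qquad\text{for all }\rho,\ \pi\text{ and }E. \tag{1}
$$
There is no additive error, so the bound applies to arbitrarily rare events. Discretizing the state space does not give such a bound: accuracy $\epsilon$ requires $\epsilon^{-d/\alpha}$ cells, and random exploration can be exponential in the number of cells. Our proof uses the transition kernel at a single resolution, which depends neither on $\epsilon$ nor on $H$.

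| Algorithm | Coverage assumed | Exploration | Function fitting | Dependence on $\epsilon$ |
|---|---|---|---|---|
| NPMD (Xu et al., 2024) | full support, mismatch, concentrability | on-policy | constrained CNN, $\alpha\le1$ | $\tilde O(\epsilon^{-d/\alpha-2})$ |
| Sinclair et al. (2023) | none | optimism | partitions, $\alpha=1$ | $\tilde O(\epsilon^{-d-2})$ |
| Maran et al. (2024) | none | optimism | local polynomials | $\tilde O(\epsilon^{-2d/\alpha-2})$ |
| Action noise, general bound | none | action noise | any | extra factor $\epsilon^{-O(H\log A)}$ |
| This paper | none | action noise | any | regression rate; $\tilde O(\epsilon^{-d/\alpha-2})$ for all $\alpha>0$ |

*Table 1: Comparison with existing results. The second and third rows are converted from episodic regret bounds.*

Our contributions are as follows.

1. We prove (1) for every Markov decision process (MDP) whose transition laws are uniformly integrable (Theorem 1). This class contains Lipschitz MDPs on manifolds, their rich-observation versions, low-rank MDPs, and MDPs with bounded transition densities. Uniform integrability is also necessary (Theorem 3).

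2. We show that NPMD with action noise preserves the rate of any regression method, up to logarithms (Theorems 4 and 5). With ReLU networks it attains the optimal exponent for every smoothness order (Corollary 6).

3. For a fixed manifold and action set and Lipschitz constant $L$, the horizon dependence of such undirected exploration is $H^{\Theta(L^{d/\alpha})}$ (Corollary 6 and Theorem 7). A return-then-explore phase at a fixed resolution makes the reduction to regression polynomial in $H$, $A$ and $L$ jointly (Theorem 8).

### 1.1 Related Work

**Policy gradient methods.** Mismatch and concentrability assumptions run through the analysis of policy optimization (Kakade and Langford, 2002; Agarwal et al., 2021; Yuan et al., 2023), including recent work (Arda and Eryilmaz, 2026). Our iteration analysis uses the three-point argument and geometric step sizes of Xiao (2022) and Lan (2023). Like Johnson et al. (2023), who treat the tabular case, we argue state by state to avoid the mismatch coefficient.

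**Directed exploration.** Policy covers and optimism remove coverage assumptions for specific function classes (Agarwal et al., 2020; Sinclair et al., 2023; Maran et al., 2024). Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev kernel models with bounded transition densities. Song et al. (2024) study Lipschitz latent dynamics through a variant of coverability (Xie et al., 2023). Coverability says that *some* distribution dominates all policies, and the learner must still explore to exploit it. Inequality (1) concerns a distribution that can be sampled before anything has been learned.

**Undirected exploration.** Exponential lower bounds go back to Whitehead (1991). Positive results rely on instance-dependent quantities (Liu and Brunskill, 2018; Dann et al., 2022; Laidlaw et al., 2023). The closest result we know is that of Sekhari et al. (2021). They show that $(HA)^{O(r)}\epsilon^{-2}$ uniformly random episodes suffice to evaluate policies in an MDP of rank $r$. Their method extrapolates a linear recurrence and does not bound density ratios. For a Lipschitz MDP, the rank needed to approximate the kernel grows as $\epsilon\to0$.

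**Techniques.** Inequality (1) has the form of the $A_\infty$ condition for weights (Coifman and Fefferman, 1974). The algorithm of Theorem 8 follows Go-Explore (Ecoffet et al., 2021) and the known-set method of Kearns and Singh (2002). Its analysis uses a stopping-time iteration modeled on John and Nirenberg (1961).

### 1.2 Notation

All sets, functions and policies are Borel. For a finite measure $\sigma$, we write $\|\sigma\|$ for its mass, $\sigma(f)$ for the integral of $f$, $\sigma|_F$ for its restriction to $F$, and $\sigma W$ for its image under a kernel $W$. Inequalities between measures hold setwise. The point mass at $z$ is $\boldsymbol\delta_z$. The notation $\tilde O$ hides logarithmic factors.

### 1.3 Roadmap

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses them. The longer proofs are in the appendices.

## 2 Background

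### 2.1 Markov Decision Process

The MDP has a Borel state space $\mathcal S\subseteq\mathbb R^D$, an action set $\mathcal A$ of size $2\le A<\infty$, a transition kernel $P$, a cost $c\colon\mathcal S\times\mathcal A\to[0,1]$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $P_af(s)=\int f\,dP(\cdot|s,a)$. Policies are stationary. One oracle call either starts an episode from the initial distribution $\rho$ or takes one step from the current state.

The visitation distribution of $\pi$ is
$$
\nu^\pi_\rho(E)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\rho(s_t\in E),
$$
and we write $\nu_s^\pi$ when $\rho=\boldsymbol\delta_s$. If $\tau_E$ is the hitting time of $E$, then
$$
\nu^\pi_\rho(E)\le\mathbb E^\pi_\rho[\gamma^{\tau_E}]. \tag{2}
$$
Define the *capacity* $\mathrm{cap}(E)=\sup_\pi\nu^\pi_\rho(E)$.

Let $V^\pi$ be the expected discounted cost, $\pi^\star$ an optimal policy, and $V^\star=V^{\pi^\star}$. We use the normalized value functions
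$$
v^\pi=(1-\gamma)V^\pi,\qquad q^\pi(\cdot,a)=(1-\gamma)c(\cdot,a)+\gamma P_av^\pi,
$$
which take values in $[0,1]$. The goal is a policy $\pi$ with $\mathbb E[V^\pi(\rho)-V^\star(\rho)]\le\epsilon$.

### 2.2 Lipschitz MDPs on Manifolds

**Assumption 1 (State space manifold).** $\mathcal S$ is a compact smooth $d$-dimensional submanifold of $\mathbb R^D$.

**Assumption 2 (Lipschitz MDP).** There are $L\ge1$ and $\alpha\in(0,1]$ such that, with $\varrho(s,s')=L\|s-s'\|_2^\alpha$,
$$
|c(s,a)-c(s',a)|\le\varrho(s,s'),\qquad d_{\rm TV}\big(P(\cdot|s,a),P(\cdot|s',a)\big)\le\varrho(s,s').
$$

Xu et al. use the geodesic distance. Their condition implies ours with a larger $L$, because the geodesic distance between nearby points is at most twice the Euclidean one (Niyogi et al., 2008, Proposition 6.3).

The function $\varrho$ is a metric. For $\delta\le1$, the space $\mathcal S$ has a partition into at most
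$$
N(\delta)=\lceil C_{\mathcal S}(L/\delta)^{d/\alpha}\rceil
$$
sets of $\varrho$-diameter at most $\delta$, where $C_{\mathcal S}$ depends only on $\mathcal S$.

For $\alpha\le1$, we call the MDP *$\alpha$-smooth* if Assumption 2 holds. For $\alpha>1$, we require Assumption 2 with exponent $1$, and that $c(\cdot,a)$ and all $P_av$ with $v\colon\mathcal S\to[0,1]$ lie in a fixed ball of the Hölder space $C^\alpha(\mathcal S)$. In both cases every $q^\pi(\cdot,a)$ lies in a fixed Hölder ball of order $\alpha$.

### 2.3 Spread of the Transition Laws

**Definition 1 (Spread).** For a family $\mathcal P$ of probability measures on $\mathcal S$, let
$$
\Lambda_{\mathcal P}(\delta)=\inf\big\{\|\omega\| : \omega\text{ a finite measure},\ P'(E)\le\omega(E)+\delta\text{ for all }P'\in\mathcal P\text{ and all }E\big\}.
$$
The family is *uniformly integrable* if $\Lambda_{\mathcal P}(\delta)<\infty$ for all $\delta>0$. The spread $\Lambda$ of an MDP is that of the family $\{P(\cdot|s,a)\}$.

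The value $\Lambda(0)$ is the pushforward coverability coefficient (Mhammedi et al., 2024). The spread is finite in the following cases.

- Under Assumptions 1 and 2, $\Lambda(\delta)\le AN(\delta)$. Take $\omega=\sum_{j,a}P(\cdot|z_j,a)$, with one point $z_j$ from each set of the partition.
- If the transition densities with respect to some probability measure are at most $C$, then $\Lambda(0)\le C$.
- If the transition laws span a space of dimension $r$, then $\Lambda(0)\le r$. This follows by summing an approximate barycentric spanner (Awerbuch and Kleinberg, 2008).
- Applying a Markov kernel to every law does not increase the spread. So these bounds persist when the agent sees noisy observations from which a latent state can be decoded.

## 3 Neural Policy Mirror Descent

We use the scheme of Xu et al. with two changes. The policy that collects states is mixed with the uniform policy, and the temperature decays at rate $\gamma$, which needs no knowledge of a mismatch coefficient. An actor $f_k\colon\mathcal S\times\mathcal A\to[0,1]$ defines
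$$
\pi_k(a|s)\propto\exp\big(-\gamma^{-k}f_k(s,a)\big),\qquad b_k(a|s)=\tfrac12\pi_k(a|s)+\tfrac1{2A}.
$$
Unless stated otherwise, the sampling distribution is $\mu_k=\nu_\rho^{b_k}$.

### 3.1 Critic Update

Run $b_k$ for a geometric time to reach $s\sim\mu_k$, and take action $a$. Then run $\pi_k$ for a geometric time to obtain $s'\sim\nu^{\pi_k}_{P(\cdot|s,a)}$ and $a'\sim\pi_k(\cdot|s')$. The label
$$
y=(1-\gamma)c(s,a)+\gamma c(s',a')\in[0,1]
$$
has conditional mean $q^{\pi_k}(s,a)$. It costs $O(H)$ oracle calls in expectation.

A regression method maps $n$ such pairs $(s,y)$ to a critic $\hat q_k(\cdot,a)$ with values in $[0,1]$. Let $n_{\rm reg}(\Delta)$ be a sample size for which the method guarantees
$$
\mathbb E\|\hat q-q^\pi(\cdot,a)\|^2_{L^2(\mu)}\le\Delta^2
$$
for every design distribution $\mu$, every target $q^\pi(\cdot,a)$, and labels in $[0,1]$. We assume nothing else about its architecture or training.

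### 3.2 Actor Update

The mirror descent update is
$$
f_{k+1}=\gamma f_k+(1-\gamma)\hat q_k. \tag{3}
$$
The actor is thus a weighted sum of the critics, of which there will be $\tilde O(H)$. One may instead refit a single network to (3), as Xu et al. do. To cover both options, we measure the error of an iteration by
$$
e_k(s)=\max_a\big|f_{k+1}(s,a)-\gamma f_k(s,a)-(1-\gamma)q^{\pi_k}(s,a)\big|\in[0,1].
$$

> **Algorithm 1: NPMD with action noise**
>
> Set $f_0=0$. For $k=0,\dots,K-1$:
> 1. For each action $a$, collect $n$ independent pairs $(s,y)$ with $s\sim\mu_k$.
> 2. Fit $\hat q_k(\cdot,a)$ by regression.
> 3. Update the actor by (3).
>
> Output $\pi_K$.

## 4 Main Results

We first prove that random actions cover all policies. We then derive the iteration and sample complexities, and finally examine the dependence on the horizon.

### 4.1 Concentrability

**Theorem 1 (Coverage by random actions).** *Let $p\ge1$, and let $b$ be a policy with $b(a|s)\ge1/B$ for all $s,a$. Put*
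$$
\delta=\tfrac13(4B)^{-p-1},\qquad G=\big(3(4B)^{p+3}H\big)^{1+\Lambda(\delta)/\delta}.
$$
*If $\Lambda(\delta)<\infty$, then for every initial distribution $\rho$, every policy $\pi$ and every set $E$,*
$$
\nu_\rho^\pi(E)\le G\,\nu_\rho^b(E)^{p/(p+1)}.
$$

The proof is in Appendix B.1. It follows the function $U(s)=\nu_s^b(E)$ along a trajectory of an arbitrary policy. Finite spread implies that only boundedly many scales of $U$ can receive appreciable transition probability. At every other scale, $U$ drops sharply at the next step with high probability, which makes $U^{p/(p+1)}$ a supermartingale there. A concave transformation with one kink for each exceptional scale handles the rest, at the price of one factor $O(H)$ per kink.

**Corollary 2 (Concentrability).** *Under the conditions of Theorem 1, $\nu^\pi_\rho\ll\nu^b_\rho$ and*
$$
\int\Big(\frac{d\nu^\pi_\rho}{d\nu^b_\rho}\Big)^p d\nu_\rho^b\le(p+1)G^p.
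$$
*In particular, $p=2$ gives $\chi^2(\nu_\rho^\pi,\nu_\rho^b)+1\le3G^2$.*

*Proof.* Absolute continuity is immediate. Let $E_t$ be the set where the density exceeds $t$. Then $t\nu^b_\rho(E_t)\le G\nu_\rho^b(E_t)^{p/(p+1)}$, so $\nu_\rho^b(E_t)\le\min\{1,(G/t)^{p+1}\}$. Integrate against $pt^{p-1}dt$. ∎

Uniform integrability is exactly the condition under which this happens. For a nonempty family $\mathcal P$, let $\mathsf C_p(\mathcal P,\gamma)$ be the supremum of
$$
\big\|d\nu^\pi_\rho/d\nu_\rho^{\rm unif}\big\|_{L^p(\nu_\rho^{\rm unif})}
$$
over all $\rho$, all $\pi$, and all MDPs with $A$ actions whose transition laws belong to $\mathcal P$.

**Theorem 3 (Characterization).** *The following are equivalent.*

1. *$\mathcal P$ is uniformly integrable.*
2. *For every $p<\infty$, $\mathsf C_p(\mathcal P,\gamma)$ is bounded by a polynomial in $H$.*
3. *For some $\gamma$, $\mathsf C_p(\mathcal P,\gamma)<\infty$ for every $p<\infty$.*

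The proof is in Appendix B.2.

**Remark 1.** The endpoint $p=\infty$ fails even under Assumptions 1 and 2. With $\mathcal S$, $L$, $\alpha$ and $\gamma$ fixed, the density can be arbitrarily large (Appendix D.1).

### 4.2 Iteration Complexity

**Definition 2 (Cover).** For $G\ge1$ and $\zeta\ge0$, a distribution $\mu$ is a *$(G,\zeta)$-cover* if $\mathrm{cap}(E)\le G(\mu(E)+\zeta)^{2/3}$ for all $E$.

By Theorem 1 with $p=2$ and $B=2A$, every $\nu_\rho^{b_k}$ is a $(G_0,0)$-cover, where
$$
\delta_0=\tfrac13(8A)^{-3},\qquad G_0=\big(3(8A)^5H\big)^{1+\Lambda(\delta_0)/\delta_0}. \tag{4}
$$

**Theorem 4 (Iteration complexity).** *Suppose that for every $k<K$, the distribution $\mu_k$ is almost surely a $(G,\zeta)$-cover and $\mathbb E\|e_k\|^2_{L^2(\mu_k)}\le\Delta^2$. Then*
$$
\mathbb E\big[V^{\pi_K}(\rho)-V^\star(\rho)\big]\le HK\gamma^K(1+H\log A)+40H^5KG\sqrt{\Delta^2+\zeta}.
$$

The proof is in Appendix C. No condition is placed on $\rho$, which may be a point mass.

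### 4.3 Sample Complexity

Let $K=\tilde O(H)$ be the least positive integer with $HK\gamma^K(1+H\log A)\le\epsilon/4$. Put
$$
n(G)=n_{\rm reg}\Big(\frac{\epsilon}{80\sqrt A\,H^4KG}\Big).
$$

**Theorem 5 (Reduction to regression).** *If $\Lambda(\delta_0)<\infty$, then Algorithm 1 with $n=n(G_0)$ satisfies $\mathbb E[V^{\pi_K}(\rho)-V^\star(\rho)]\le\epsilon$. It makes $O(HKA\,n(G_0))$ oracle calls in expectation.*

*Proof.* Given the past, the data for each action form an i.i.d. regression sample. By (3),
$$
e_k^2\le H^{-2}\sum_a\big(\hat q_k(\cdot,a)-q^{\pi_k}(\cdot,a)\big)^2.
$$
So Theorem 4 applies with $\zeta=0$ and $\Delta=\epsilon/(80H^5KG_0)$. There are $KAn$ labels, and each costs $O(H)$ calls. ∎

Since $G_0$ does not depend on $\epsilon$, policy optimization inherits the exponent of the regression method.

**Corollary 6 (Total sample complexity).** *Suppose Assumption 1 holds and the MDP is $\alpha$-smooth for some $\alpha>0$. For every $\rho$, Algorithm 1 with least squares over ReLU networks has sample complexity*
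$$
\tilde O\big(H^{CL^{d/\min(\alpha,1)}}\,\epsilon^{-d/\alpha-2}\big).
$$
*Here $C$ depends only on $\mathcal S$, $A$ and $\alpha$. The hidden constant also depends on the Hölder ball.*

*Proof.* We use two known results.

- For every $\Delta\in(0,1/2)$, ReLU networks of depth $O(\log\frac1\Delta)$ with $O(\Delta^{-d/\alpha}\log\frac1\Delta)$ nonzero bounded weights approximate each member of a Hölder ball on $\mathcal S$ uniformly within $\Delta$. The class has sup-norm metric entropy $\mathcal E=\tilde O(\Delta^{-d/\alpha})$ at scale $1/n$ (Schmidt-Hieber, 2019; Chen et al., 2022).
- For any design $\mu$ and labels in $[0,1]$, least squares over a class $\mathcal F$ of $[0,1]$-valued functions has mean squared error $O\big(\inf_{f\in\mathcal F}\|f-q\|_{L^2(\mu)}^2+(1+\mathcal E)/n\big)$, where $q$ is the regression function (Györfi et al., 2002, Chapter 11).

After clipping the networks to $[0,1]$, these give $n_{\rm reg}(\Delta)=\tilde O(\Delta^{-d/\alpha-2})$. Now apply Theorem 5, using $\Lambda(\delta_0)\le AN(\delta_0)$ and $H\ge2$. ∎

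**Remark 2.** The exponent of $\epsilon$ is optimal, by the usual embedding of binary classification. Let $\rho$ be supported on a coordinate patch, and let the action predict a label. The chain then moves to an absorbing state of cost $1$ if the prediction is wrong, and to one of cost $0$ otherwise. Each episode reveals one labelled example, so the lower bound $n^{-\alpha/(2\alpha+d)}$ on excess risk applies (Yang, 1999).

### 4.4 Dependence on the Horizon

The degree in Corollary 6 has the right order for methods that rely on action noise. Call an algorithm *undirected* if, until it first observes a cost different from $1$, it draws its actions uniformly, except for at most one action per episode. Algorithm 1 is undirected whenever its regression method returns the constant $1$ on labels that all equal $1$.

**Theorem 7 (Lower bound).** *Suppose $\mathcal S$ contains $m+2$ points at pairwise $\varrho$-distance at least $2$, where $2\le m\le H$. There are two MDPs satisfying Assumption 2 such that any undirected algorithm with expected optimality gap at most $H/30$ on both uses at least*
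$$
\frac1{2A}\Big(\frac Hm\Big)^{m-1}
$$
*episodes in expectation.*

The proof is in Appendix D.1. On a fixed manifold, $m$ can be of order $L^{d/\alpha}$ as $L$ grows.

A limited amount of directed exploration removes the dependence of the degree on $L$. Algorithm 2, given in Appendix A, builds an archive of cells and learns to return to them. Its sampler alternates returns with random actions. The size of the cells and the accuracy of the return policies do not depend on $\epsilon$.

**Theorem 8 (Return, then explore).** *Suppose Assumptions 1 and 2 hold. There are $G_1$ and $G_2$, bounded by polynomials in $H,A,L,C_{\mathcal S}$ that depend only on $d/\alpha$, such that the following holds. For $\zeta\in(0,1)$, Algorithm 2 makes $\tilde O(G_2/\zeta)$ oracle calls in expectation, and with probability at least $1-\zeta$ it returns a $(G_1,\zeta)$-cover $\mu$. A draw from $\mu$ costs $O(H)$ calls in expectation.*

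*Consequently, Algorithm 1 with $\mu_k=\mu$ attains expected optimality gap $\epsilon$ using*
$$
O\big(HKA\,n(G_1)\big)+\tilde O\big(H^{12}G_1^2G_2\,\epsilon^{-2}\big)
$$
*oracle calls in expectation.*

The proof is in Appendices D.2 and D.3.

## 5 Conclusion and Discussion

We have shown that the regularity which makes value functions learnable on a manifold also makes random actions cover every policy.

**Distribution mismatch and concentrability.** Theorem 5 needs neither full support nor a finite mismatch coefficient, and Corollary 2 proves the required concentrability. Mixing with the uniform policy is what makes the bound uniform over iterations. We make no claim for sampling from the unmixed softmax policies as their temperature tends to zero.

**Size of the constants.** The degree for action noise is large, and Theorem 7 shows that it must be. The two samplers attain the same exponent of $\epsilon$. The benefit of directed exploration in this class therefore lies in the dependence on the other parameters. We have not optimized the polynomials in Theorem 8.

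**Computation and overparameterization.** Theorem 5 places no Lipschitz constraint or size limit on the networks. Any guarantee for gradient-trained or overparameterized regression transfers to policy optimization, provided it holds for arbitrary design distributions.

**Offline data.** Off-policy analyses commonly assume tail bounds on ratios of state distributions (see Mehrabi and Wager, 2024). In the discounted setting, Corollary 2 derives such bounds from a lower bound on the action probabilities of the logging policy.

**Beyond Lipschitz MDP.** We use a finite action set and a time-homogeneous kernel. Deterministic dynamics with infinitely many possible next states are not uniformly integrable. By Theorem 3, results for them must use more than the family of next-state laws.

## Appendix A. Algorithms

Algorithm 2 uses the following constants, none of which depends on $\zeta$:
$$
\delta_1=(4A)^{-4},\qquad J=N(\delta_1/4),\qquad C_1=8A(2J+1),
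$$
$$
\lambda=2304H^3A^2C_1^4,\qquad \xi=\lambda^{-4},\qquad r=\frac{\xi}{8H},\qquad T=N(r).
$$

**Cells and regions.** Let $\mathsf B(x)$ be the closed $\varrho$-ball of radius $r$ about $x$. An archive $x_1,\dots,x_l$ defines *cells* $Y_i=\mathsf B(x_i)\setminus\bigcup_{j<i}\mathsf B(x_j)$ and a *known set* $\mathcal K=\bigcup_iY_i$.

Choose a maximal subset of the archive with pairwise distances greater than $\delta_1/4$. Assign each archive point to a chosen point within distance $\delta_1/4$, and merge the corresponding cells. This partitions $\mathcal K$ into at most $J$ *regions* of diameter at most $\delta_1/2+2r\le\delta_1$. Adding empty regions if necessary, we call them $Z_1,\dots,Z_J$.

**Sampler.** Given return policies $\varpi_1,\dots,\varpi_J$, define the kernels
$$
\bar P=\frac1A\sum_aP_a,\qquad \Gamma=\sum_{t\ge0}2^{-t-1}\bar P^t,\qquad W(s,\cdot)=\frac1{J+1}\Big(\boldsymbol\delta_s+\sum_{j=1}^J\nu_s^{\varpi_j}\Big)\Gamma.
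$$
Thus $W$ either stays in place or follows a random return policy for a geometric time, and then takes a geometric number of random actions. The sampler is
$$
\mu=\sum_{i\ge1}2^{-i}\rho W^i. \tag{5}
$$
It runs within one episode and takes $O(H)$ steps in expectation.

> **Algorithm 2: Return, then explore**
>
> Set $\beta=\zeta/(4T)$ and $n_1=\tilde O(T/(\beta r^2))$. Start with an empty archive. For $l=0,1,\dots$:
> 1. For each $i\le l$ and each action $a$, draw $n_1$ fresh states from $\mu^{(i-1)}$. At those in $Y_i$, take action $a$ and record the next cell, or an exit from $\mathcal K$.
> 2. Form the empirical MDP on cells, with exit absorbing. Let $\varpi_j$ maximize the discounted time spent in $Z_j$ in this model, acting arbitrarily outside $\mathcal K$. Define $\mu^{(l)}$ by (5).
> 3. Draw two batches of $n_1$ states from $\mu^{(l)}$. If the first contains some $x\notin\mathcal K$ such that $\mathsf B(x)\setminus\mathcal K$ holds at least $2\beta n_1$ points of the second, set $x_{l+1}=x$. Otherwise output $\mu^{(l)}$.

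## Appendix B. Proofs for Concentrability

### B.1 Proof of Theorem 1

Put
$$
\theta=\frac p{p+1}\ge\frac12,\qquad \kappa=\frac{2B}\delta,\qquad h=8B\kappa H=3(4B)^{p+3}H.
$$
Fix a finite measure $\omega$ with $P(F|s,a)\le\omega(F)+\delta$ for all $s,a,F$. Let $U(s)=\nu_s^b(E)$ and $X=U^\theta$. We have $U=(1-\gamma)\mathbf 1_E+\gamma\sum_ab(a|\cdot)P_aU$, and $\gamma\ge1/2$. Hence
$$
P_aU\le2BU\quad\text{for all }a,\qquad X\ge1/H\quad\text{on }E. \tag{6}
$$

**Step 1: Exceptional scales.** Let $M=\lfloor\|\omega\|/\delta\rfloor$, and define the quantiles
$$
u_j=\inf\{u:\omega(U\le u)\ge j\delta\},\qquad j=1,\dots,M.
$$
Suppose $\omega(u\le U\le u')\ge\delta$. Then $\omega(U<u)<j\delta\le\omega(U\le u')$ for some $j$, and so $u_j\in[u,u']$. Thus a closed interval $I$ that contains no $u_j$ satisfies $\omega(U\in I)<\delta$.

**Step 2: A concave transformation.** Define
$$
x_j=(u_j/\kappa)^\theta,\qquad \ell(x)=\#\{j:x_j\le x\},\qquad \Phi(x)=\int_0^xh^{-\ell(z)}dz.
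$$
The function $\Phi$ is concave and satisfies $h^{-M}x\le\Phi(x)\le x$. It has supergradient $h^{-\ell(x)}$ at $x$. We claim that
$$
\gamma P_a[\Phi(X)]\le\Phi(X)\qquad\text{for all }a. \tag{7}
$$
Fix $s$ and $a$, and put $x=X(s)$. If $U(s)=0$, then $P_aU(s)=0$ by (6), and both sides of (7) vanish. Otherwise let $I=[U(s)/4,\ \kappa U(s)]$. Concavity gives
$$
P_a[\Phi(X)](s)\le\Phi(x)+h^{-\ell(x)}\big(P_aX(s)-x\big). \tag{8}
$$

*Case 1: $I$ contains no $u_j$.* By Step 1, $P(U\in I|s,a)\le2\delta$. By (6) and Markov's inequality, $P(U>\kappa U(s)|s,a)\le2B/\kappa=\delta$. So the set $F=\{U\ge U(s)/4\}$ has probability at most $3\delta=(4B)^{-p-1}$. Applying Hölder's inequality on $F$,
$$
P_aX(s)\le4^{-\theta}x+(P_aU(s))^\theta(3\delta)^{1-\theta}\le\frac x2+\frac{2Bx}{4B}=x.
$$
Then (8) implies (7).

*Case 2: $u_j\in I$ for some $j$.* Here $u_j/\kappa\le U(s)\le4u_j$, so $x_j\le x$. By Jensen's inequality and (6),
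$$
P_aX(s)\le(8Bu_j)^\theta\le8B\kappa\,x_j.
$$
For $z<x_j$ we have $\ell(z)\le\ell(x)-1$. Therefore $\Phi(x)\ge\Phi(x_j)\ge h^{1-\ell(x)}x_j$. Substituting in (8),
$$
P_a[\Phi(X)](s)\le\Phi(x)\Big(1+\frac{8B\kappa}h\Big)=(2-\gamma)\Phi(x)\le\frac{\Phi(x)}\gamma.
$$
This proves (7).

**Step 3: Optional stopping.** By (7), $\gamma^t\Phi(X(s_t))$ is a nonnegative supermartingale under every policy. On $E$ we have $\Phi(X)\ge h^{-M}/H$. By (2), optional stopping and Jensen's inequality,
$$
\nu_\rho^\pi(E)\le\mathbb E^\pi_\rho[\gamma^{\tau_E}]\le Hh^M\rho(\Phi(X))\le h^{M+1}\rho(U^\theta)\le h^{1+\|\omega\|/\delta}\,\nu_\rho^b(E)^\theta.
$$
Taking the infimum over $\omega$ completes the proof. ∎

### B.2 Proof of Theorem 3

Corollary 2 shows that statement 1 implies statement 2, and statement 2 clearly implies statement 3. Suppose statement 3 holds at $\gamma$, but $\Lambda_{\mathcal P}(\delta)=\infty$ for some $\delta>0$. Fix $n\ge2$ and $0<\eta\le\delta/(2n)$.

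Choose any $P^{(0)}\in\mathcal P$. For $i=1,\dots,n$, the finite measure $\eta^{-1}\sum_{j<i}P^{(j)}$ is not admissible in Definition 1. So there are $P^{(i)}\in\mathcal P$ and a set $F_i$ with
$$
P^{(i)}(F_i)>\delta+\eta^{-1}\sum_{j<i}P^{(j)}(F_i).
$$
In particular, $P^{(j)}(F_i)\le\eta$ for $j<i$.

Define the *level* of $s$ as the largest $i$ with $s\in F_i$, or $0$ if there is none. A draw from $P^{(j)}$ has level above $j$ with probability at most $n\eta$. Call this event an *overshoot*. For $j\ge1$, the draw has level exactly $j$ with probability at least $\delta-n\eta\ge\delta/2$.

Build an MDP in which action $1$ at a level $i\in\{1,\dots,n-1\}$ leads to $P^{(i+1)}$, and every other state-action pair leads to $P^{(0)}$. Let $\rho=P^{(1)}$, let $E$ be the set of states of level $n$, and let $\pi$ always play action $1$. Then
$$
z:=\nu_\rho^\pi(E)\ge(1-\gamma)(\gamma\delta/2)^n. \tag{9}
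$$

Without overshoots, the initial level is at most $1$, the level rises by at most one per step, and level $0$ is absorbing. In that case $s_t\in E$ requires $t\ge n-1$ and requires all $t$ actions to equal $1$. An overshoot occurs by time $t$ with probability at most $(t+1)n\eta$. Hence
$$
\nu_\rho^{\rm unif}(E)\le A^{1-n}z+Hn\eta\le2A^{1-n}z,
$$
where the last inequality holds for small $\eta$ by (9).

Hölder's inequality gives $z\le\mathsf C_{p+1}\,\nu_\rho^{\rm unif}(E)^{p/(p+1)}$, and so $z\le\mathsf C_{p+1}^{\,p+1}(2A^{1-n})^p$. Choose $p$ with $A^{-p}<\gamma\delta/2$. For large $n$ this contradicts (9). ∎

## Appendix C. Proofs for Iteration Complexity

### C.1 Supporting Lemma

For bounded $f\ge0$, let $\mathcal Mf(s)=\sup_\pi\nu_s^\pi(f)$. This is the normalized optimal value for the reward $f$. It satisfies
$$
\mathcal Mf=(1-\gamma)f+\gamma\max_aP_a\mathcal Mf, \tag{10}
$$
and one policy attains the supremum at all states. The operator $\mathcal M$ is monotone and sublinear.

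**Lemma 9.** *If $\mu$ is a $(G,\zeta)$-cover and $0\le f\le1$, then $\rho(\mathcal M^2f)\le20G\big(\|f\|^2_{L^2(\mu)}+\zeta\big)^{1/2}$.*

*Proof.* For any bounded $g\ge0$,
$$
\rho(\mathcal Mg)=\sup_\pi\nu_\rho^\pi(g)\le\int_0^\infty\mathrm{cap}\{g>u\}\,du. \tag{11}
$$
By (10), $\gamma^k\mathcal Mg(s_k)$ is a supermartingale under every policy. With (2), this gives Doob's inequality $\mathrm{cap}\{\mathcal Mg>t\}\le\rho(\mathcal Mg)/t$.

Put $x^2=\|f\|^2_{L^2(\mu)}+\zeta$. For $u<1$, Markov's inequality gives $\mu\{f>u\}+\zeta\le x^2/u^2$. For $u\ge1$, the set $\{f>u\}$ is empty. Hence $\mathrm{cap}\{f>u\}\le G(x/u)^{4/3}$ for all $u>0$.

Since $\mathcal Mf\le t+\mathcal M(f-t)_+$, Doob's inequality and (11) give
$$
\mathrm{cap}\{\mathcal Mf>2t\}\le\frac1t\int_t^\infty\mathrm{cap}\{f>u\}\,du\le3G(x/t)^{4/3}.
$$
Applying (11) to $g=\mathcal Mf$,
$$
\rho(\mathcal M^2f)\le2x+2\int_x^\infty3G(x/t)^{4/3}dt\le20Gx.\qquad∎
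$$

### C.2 Proof of Theorem 4

Put $g_k=H(f_{k+1}-\gamma f_k)$, $\eta_k=(1-\gamma)\gamma^{-k-1}$ and $\bar e=H\max_{k<K}e_k$. Then $\pi_{k+1}\propto\pi_k\exp(-\eta_kg_k)$ and $|g_k-q^{\pi_k}|\le\bar e$. At each state, for every $\pi$, we have the three-point identity
$$
\eta_k\langle g_k,\pi_{k+1}-\pi\rangle=\mathrm{KL}(\pi\|\pi_k)-\mathrm{KL}(\pi\|\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k). \tag{12}
$$

Taking $\pi=\pi_k$ gives $\langle q^{\pi_k},\pi_{k+1}-\pi_k\rangle\le2\bar e$. By the performance difference lemma (Kakade and Langford, 2002),
$$
v^{\pi_{k+1}}(s)-v^{\pi_k}(s)=H\,\nu_s^{\pi_{k+1}}\big(\langle q^{\pi_k},\pi_{k+1}-\pi_k\rangle\big)\le2H\mathcal M\bar e(s).
$$
Applying $\gamma P_a$ and using (10),
$$
q^{\pi_{k+1}}(\cdot,a)-q^{\pi_k}(\cdot,a)\le2H\mathcal M\bar e-2\bar e. \tag{13}
$$

Let $D_k=\mathrm{KL}(\pi^\star\|\pi_k)$. By (13), and then (12) with $\pi=\pi^\star$,
$$
v^{\pi_{k+1}}=\langle q^{\pi_{k+1}},\pi_{k+1}\rangle\le\langle q^{\pi_k},\pi^\star\rangle+\frac{D_k-D_{k+1}}{\eta_k}+2H\mathcal M\bar e.
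$$
Let $u_k=v^{\pi_k}-v^{\pi^\star}\in[0,1]$, and let $P^\star$ be the state kernel of $\pi^\star$. Subtracting $v^{\pi^\star}$,
$$
u_{k+1}\le\gamma P^\star u_k+\frac{D_k-D_{k+1}}{\eta_k}+2H\mathcal M\bar e. \tag{14}
$$

Define $y_0=0$ and $y_k=\sum_{j<k}\gamma^{k-1-j}u_{j+1}$. Sum (14) over the indices $j=0,\dots,k$ with weights $\gamma^{k-j}$. The KL terms telescope, because $\gamma^{k-j}/\eta_j=H\gamma^{k+1}$. Since $u_0\le1$ and $D_0\le\log A$,
$$
y_{k+1}\le\gamma P^\star y_k+\gamma^{k+1}(1+H\log A)+2H^2\mathcal M\bar e.
$$
Unroll this recursion, using $\sum_t(\gamma P^\star)^tg\le H\mathcal Mg$ for $g\ge0$. We obtain
$$
u_K\le y_K\le K\gamma^K(1+H\log A)+2H^3\mathcal M^2\bar e.
$$
By sublinearity, $\mathcal M^2\bar e\le H\sum_{k<K}\mathcal M^2e_k$. Lemma 9 and Jensen's inequality give $\mathbb E[\rho(\mathcal M^2e_k)]\le20G\sqrt{\Delta^2+\zeta}$. The theorem follows from $V^{\pi_K}(\rho)-V^\star(\rho)=H\rho(u_K)$. ∎

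## Appendix D. Proofs for Horizon Dependence

### D.1 Proofs of Theorem 7 and Remark 1

**Construction.** Call the points $x_0,\dots,x_{m+1}$. Put $w=m/H$ and $\rho=\boldsymbol\delta_{x_1}$, and make $x_0$ and $x_{m+1}$ absorbing. Each $x_i$ with $1\le i\le m$ has one correct action, which moves to $x_{i+1}$ with probability $w$ and otherwise stays at $x_i$. All other actions lead to $x_0$. The two MDPs differ only in the correct action at $x_m$.

For $i\ge1$, let $\phi_i(s)=(1-\varrho(s,x_i))_+$. At most one of these functions is positive at any state. Extend the MDP to $\mathcal S$ by
$$
P(\cdot|s,a)=\sum_{i\ge1}\phi_i(s)P(\cdot|x_i,a)+\Big(1-\sum_{i\ge1}\phi_i(s)\Big)\boldsymbol\delta_{x_0},\qquad c(s,a)=1-\phi_{m+1}(s).
$$
The total variation distance between the laws at $s$ and $s'$ is at most $\max_i|\phi_i(s)-\phi_i(s')|\le\varrho(s,s')$. So Assumption 2 holds.

**The algorithm must visit $x_m$.** Under the correct action, passing one level multiplies the expected discount by $\varphi=\big(1+\frac{1-\gamma}{\gamma w}\big)^{-1}$. Hence in both MDPs
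$$
H-V^\star(\rho)=H\varphi^m\ge He^{-1/\gamma}\ge He^{-2}.
$$
The first action that a policy takes at $x_m$ is correct in at most one of the two MDPs. So the two values of $H-V^\pi(\rho)$ sum to at most $H\varphi^m$, and the two optimality gaps sum to at least $He^{-2}$.

Let $\Omega$ be the event that the algorithm never visits $x_m$. On $\Omega$, its run has the same law in both MDPs. Therefore $He^{-2}\,\mathbb P(\Omega)\le H/15$, which gives $\mathbb P(\Omega)<1/2$.

**Visits are rare.** Before $x_m$ is visited, all observed costs equal $1$. Under uniform actions, a level is passed with probability $w/(A-1+w)\le w$. One freely chosen action multiplies the probability of a trajectory by at most $A$. So each such episode reaches $x_m$ with conditional probability at most $Aw^{m-1}$. Summing over episodes,
$$
\tfrac12\le\mathbb P(\Omega^c)\le Aw^{m-1}\,\mathbb E[\text{number of episodes}].
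$$
This proves Theorem 7. ∎

For Remark 1, fix any $m$, and take $w\le1$ so small that $m+2$ points fit at pairwise distance $2w$. Let the correct action advance with probability $w$. Let every other transition, including those from $x_{m+1}$, lead to $x_0$, and let the cost be constant. Extend with $\phi_i=(1-\varrho(\cdot,x_i)/w)_+$. Total variation distances are now at most $w\max_i|\phi_i(s)-\phi_i(s')|\le\varrho(s,s')$. At $x_{m+1}$, the density of the correct policy with respect to the uniform policy is $A^m$. ∎

### D.2 Supporting Lemmas for Theorem 8

Fix an archive. Let $\tilde\nu_\sigma^\pi$ be the visitation measure of the chain that is killed immediately after its first state outside $\mathcal K$. That state is still counted. In this subsection we assume that the return policies satisfy
$$
\tilde\nu_s^\pi(Z_j)\le\nu_s^{\varpi_j}(Z_j)+\xi\qquad\text{for all }s,\pi,j. \tag{15}
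$$

**Lemma 10 (One application of $W$).** *For every probability measure $\sigma$, every policy $\pi$ and every set $E$,*
$$
\tilde\nu_\sigma^\pi(E)\le C_1\big(\sigma W(E)+\xi\big)^{3/4}.
$$

*Proof.* Write $\tilde\nu=\tilde\nu^\pi_\sigma$. Choose $z_j\in Z_j$ for each nonempty region, and put $\omega=\sum_j(\nu_\sigma^{\varpi_j}+\xi\boldsymbol\delta_{z_j})$, summing over these regions. Then $\|\omega\|\le2J$, and $\omega(Z_j)\ge\tilde\nu(Z_j)$ by (15).

Let $P_{j,a}$ be the average of $P(\cdot|s,a)$ under $\omega$ conditioned on $Z_j$. Define the kernel
$$
R(s,\cdot)=\sum_a\big(P(\cdot|s,a)-P_{j,a}\big)_+\quad\text{for }s\in Z_j,\qquad R(s,\cdot)=0\quad\text{for }s\notin\mathcal K.
$$
It satisfies $R\le A\bar P$. Since the regions have diameter at most $\delta_1$, it also satisfies $\|R(s,\cdot)\|\le A\delta_1<1$. The flow equation of the killed chain gives
$$
\tilde\nu\le\sigma+\sum_j\tilde\nu(Z_j)\sum_aP_{j,a}+\tilde\nu R\le\sigma+A\omega\bar P+\tilde\nu R.
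$$
Iterating, $\tilde\nu\le\sum_{t\ge0}(\sigma+A\omega\bar P)R^t$.

We bound the $t$-th term in two ways. Its total mass is at most $A(2J+1)(A\delta_1)^t$. Since $\bar P^t\le2^{t+1}\Gamma$, its mass on $E$ is at most
$$
4A(2A)^t(\sigma+\omega)\Gamma(E)\le4A(2J+1)(2A)^t\big(\sigma W(E)+\xi\big).
$$
Combine these using $\min(x,y)\le x^{3/4}y^{1/4}$. Since $(2A)^{3/4}(A\delta_1)^{1/4}\le1/2$, the $t$-th term gives $E$ mass at most $4A(2J+1)2^{-t}(\sigma W(E)+\xi)^{3/4}$. Summing over $t$ proves the lemma. ∎

The next lemma removes the additive error $\xi$. This is why return policies of fixed accuracy suffice for every $\epsilon$.

**Lemma 11 (Repeated applications of $W$).** *The sampler (5) satisfies $\tilde\nu_\rho^\pi(E)\le4\lambda\,\mu(E)^{2/3}$ for all $\pi$ and $E$. If $\mu(\mathcal K^c)\le\zeta$, then $\mu$ is an $(8H\lambda,\zeta)$-cover.*

*Proof.* Fix $\pi$, and put $\kappa_1=3HA\lambda$ and $\kappa_2=8HC_1^4\lambda^{-3}$. The choice of $\lambda$ gives $(2\kappa_1)^2\kappa_2=1/8$. We claim that for every finite measure $\sigma$ there is a measure $\sigma'$ with
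$$
\tilde\nu_\sigma^\pi\le\lambda\sigma W+\tilde\nu_{\sigma'}^\pi,\qquad \sigma'\le\kappa_1\sigma W,\qquad\|\sigma'\|\le\kappa_2\|\sigma\|. \tag{16}
$$

By homogeneity, assume $\|\sigma\|=1$. Take a Hahn decomposition, so that $\tilde\nu_\sigma^\pi\ge\lambda\sigma W$ on a set $F$ and $\tilde\nu_\sigma^\pi\le\lambda\sigma W$ on $F^c$. Let $x=\tilde\nu_\sigma^\pi(F)$. Lemma 10 gives $x\le C_1(x/\lambda+\xi)^{3/4}$. Either $x\le\lambda\xi=\lambda^{-3}$, or $x\le C_1(2x/\lambda)^{3/4}$. In both cases $x\le8C_1^4\lambda^{-3}$.

Let $\tau$ be the first time the killed chain is in $F$, and put $\sigma'(\cdot)=\mathbb E[\gamma^\tau\mathbf 1\{\tau<\infty,\ s_\tau\in\cdot\}]$. We check the three parts of (16).

- All visits before $\tau$ lie in $F^c$. The strong Markov property at $\tau$ gives the first inequality.
- An entrance into $F$ occurs at time $0$ or one step after a visit to $F^c$. Since $\sigma\le2(J+1)\sigma W$ and $W\bar P\le2W$,
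$$
\sigma'\le\sigma+HA\,(\tilde\nu_\sigma^\pi|_{F^c})\bar P\le\big(2(J+1)+2HA\lambda\big)\sigma W\le\kappa_1\sigma W.
$$
- We have $(1-\gamma)\sigma'\le\tilde\nu^\pi_\sigma|_F$, so $\|\sigma'\|\le Hx\le\kappa_2$.

Now iterate (16), with $\sigma_0=\rho$ and $\sigma_{i+1}=\sigma_i'$. The remainder has mass tending to zero, so $\tilde\nu_\rho^\pi\le\lambda\sum_{i\ge0}\sigma_iW$. Moreover,
$$
\sigma_iW\le\kappa_1^i\rho W^{i+1}\le2(2\kappa_1)^i\mu,\qquad\|\sigma_iW\|\le\kappa_2^i.
$$
Using $\min(x,y)\le x^{2/3}y^{1/3}$,
$$
\tilde\nu_\rho^\pi(E)\le2\lambda\,\mu(E)^{2/3}\sum_{i\ge0}\big((2\kappa_1)^2\kappa_2\big)^{i/3}=4\lambda\,\mu(E)^{2/3}.
$$

Finally, the visitation mass lost by killing is at most $\mathbb E[\gamma^{\tau_{\mathcal K^c}}]=H\tilde\nu_\rho^\pi(\mathcal K^c)$. Hence
$$
\nu_\rho^\pi(E)\le4\lambda\,\mu(E)^{2/3}+4H\lambda\,\zeta^{2/3}\le8H\lambda\big(\mu(E)+\zeta\big)^{2/3}.\qquad∎
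$$

### D.3 Proof of Theorem 8

The archive points are more than $r$ apart. So there are at most $T$ of them, and at most $T+1$ rounds.

**The good event.** Every batch is i.i.d. given the past. An empirical law on $T+1$ outcomes, based on $n'$ draws, has total variation error $\tilde O(\sqrt{T/n'})$ with high probability. We combine this with Chernoff bounds and a union bound. For $n_1=\tilde O(T/(\beta r^2))$, the following hold in all rounds with probability at least $1-\zeta$.

(a) In Step 3, a candidate $x$ passes the test if $\mu^{(l)}(\mathsf B(x)\setminus\mathcal K)\ge4\beta$, and fails if this mass is below $\beta$.

(b) If $\mu^{(l)}(\mathcal K^c)>\zeta$, then some subset of $\mathcal K^c$ of diameter at most $r$ has mass at least $\zeta/T=4\beta$, and the first batch contains a point of it.

(c) By (a), each cell has $\mu^{(i-1)}(Y_i)\ge\beta$. In Step 1 it receives at least $\beta n_1/2$ samples for each action, and its empirical transition law is within $2r$ of its mean in total variation.

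By (a) and (b), the output satisfies $\mu(\mathcal K^c)\le\zeta$.

**Accuracy of the return policies.** The cells have diameter at most $2r$. By (c), the estimated law of the next cell is within $4r$ of the true law from every state of $\mathcal K$.

Let $\hat v\in[0,1]$ be the normalized optimal value for the reward $\mathbf 1_{Z_j}$ in the empirical model, extended by zero outside $\mathcal K$. On $\mathcal K$, the quantity $(1-\gamma)\mathbf 1_{Z_j}+\gamma P_a\hat v-\hat v$ is at most $4r$ for every action. It is at least $-4r$ for the action of $\varpi_j$. Summing along the killed chain,
$$
\tilde\nu_s^\pi(Z_j)\le\hat v(s)+4Hr\le\tilde\nu_s^{\varpi_j}(Z_j)+8Hr\le\nu_s^{\varpi_j}(Z_j)+\xi.
$$
This is (15). By Lemma 11, the output is a $(G_1,\zeta)$-cover with $G_1=8H\lambda$.

**Oracle calls.** Algorithm 2 makes at most $(T+1)(TA+2)n_1$ draws, each of expected cost $O(H)$. The total is $\tilde O(G_2/\zeta)$ with $G_2=HAT^4/r^2$. By the definitions in Appendix A, $G_1$ and $G_2$ obey the stated polynomial bounds.

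For the last claim, take $\zeta=\big(\epsilon/(200H^5KG_1)\big)^2$, where we may assume $\epsilon\le H$. On the good event, apply Theorem 4 as in the proof of Theorem 5. The failure event adds at most $H\zeta$. The expected optimality gap is therefore at most $\epsilon/4+\epsilon/2+\epsilon/5+H\zeta\le\epsilon$. ∎
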